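# The Exact Price of Robustness: Sharp Bounds for Stable Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The class stability $S$ of a classifier is its expected distance to the decision boundary. For $n$ samples from a $c$-isoperimetric distribution on $\mathbb R^d$, von Berg et al. (2026) bounded the Rademacher complexity of a class of $e^p$ stable classifiers, $p\ge n$, with leading term $\sqrt{cp/(ndS^2)}$. We replace this term by its square and remove their topological assumptions. Matching lower bounds show that the new rate and its leading constant are optimal. As a consequence, fitting $\varepsilon$ below the minimal risk requires $p\gtrsim\varepsilon ndS^2/c$, where $\varepsilon^2ndS^2/c$ was known. We then treat class stability for networks with unrestricted real weights. Up to a logarithm, Heaviside networks with one hidden layer need $ndS^2$ parameters to interpolate random data on the sphere with stability $S$. With two or more hidden layers, the answer drops to $n+d^2S^2$.

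## 1 Introduction

The law of robustness of Bubeck & Sellke (2021) says that a smooth fit to $n$ noisy labels in dimension $d$ takes about $nd$ parameters. Smoothness is measured there by the Lipschitz constant, which is of no use for a map with values in $\{-1,1\}$. Von Berg et al. (2026) obtained a version for classifiers by using *class stability*, the mean distance from an input to the opposite decision region.

Their main result (Theorem 4 in their paper) concerns a finite class $\mathcal F$ with $p=\log|\mathcal F|\ge n$ whose members have stability above $S$. Suppose that the inputs are $c$-isoperimetric, the domain is bounded and path-connected, and the positive regions are closed. Then the Rademacher complexity satisfies

$$
\mathcal R_{n,\mu}(\mathcal F)\le K\max\left\{\frac1{\sqrt n},\ \sqrt{\frac{cp}{ndS^2}},\ 2e^{-dS^2/(8c)}\right\}.\tag{1}
$$

The middle term agrees with the rate for Lipschitz regression, so one might expect it to be optimal. We show that it is not. A Lipschitz function can gain a little correlation with the noise at every sample point. A stable classifier is constant outside a set of measure about $e^{-dS^2/(2c)}$, so it can gain only by placing sample points in that set. Each such point costs about $dS^2/(2c)$ units of $\log|\mathcal F|$. This leads to a bound that is linear in $p$.

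A second question concerns infinite classes. Von Berg et al. handle them through a stronger notion, normalized co-stability, which requires a Lipschitz score function. From experiments with Heaviside networks, they suggest that this requirement is mainly technical. We prove that it can be dropped for Heaviside networks with one hidden layer, and that the law fails with two.

**Paper Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the sharp bound for finite classes, the resulting law of robustness, and the lower bounds. Section 5 turns to infinite classes, and Section 6 lists what remains open. Complete proofs are in the appendices.

**Contributions.**

1) Under isoperimetry alone, and for all $n$, $p$ and $S$, we prove (Theorem 4)
$$
\mathcal R_{n,\mu}(\mathcal F)\le\frac1{\sqrt n}+\frac{4c\,(p+6n)}{ndS^2}.
$$

2) We derive a law of robustness in which the bound on stability scales with $\varepsilon^{-1/2}$ instead of $\varepsilon^{-1}$ (Corollary 6). It extends to any number of classes without a factor depending on that number.

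3) We show that the rates and the leading constants of both results are attained on the sphere (Theorem 7).

4) We prove a class-stability bound for networks with a Heaviside first layer and arbitrary real weights (Theorem 10), and give a counterexample to the $nd$ law with two hidden layers (Theorem 11). This determines, up to a logarithm, the size of the smallest stable Heaviside interpolant in the shallow and the deep case (Corollary 13).

## 2 Related Work

**Laws of robustness.** The trade-off between size and Lipschitz constant was conjectured by Bubeck, Li & Nagaraj (2021) and proved for polynomially bounded parameters by Bubeck & Sellke (2021). Later work covers Bregman losses (Das et al., 2025), log-concave inputs (Peter, 2026a), heterogeneous mixtures and dependent data (Peter, 2026b), and connections to robust generalization (More et al., 2026). These results concern Lipschitz predictors. Class stability goes back to Liu & Hansen (2024), and (1) is the best previous bound for it that we know.

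**Unrestricted weights.** Shmalo (2026) proves the Lipschitz law, up to a logarithm, for one hidden layer with arbitrary weights and a continuous piecewise-linear activation. His proof uses the Lipschitz constant to bound the effective weights, a step that has no counterpart for discontinuous networks. Bubeck & Sellke (2021) show that very large weights defeat the Lipschitz law with one more layer. Section 5 finds a similar division for class stability, with the difference that bounding the weights does not restore the law.

**Concentration and adversarial examples.** Under a concentrated measure, a set of non-negligible mass is close to most points. This classical fact underlies the results on unavoidable adversarial examples of Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019) and Shafahi et al. (2019). Our Lemma 3 is a form of it for the expected margin. We combine it with a Poisson-type moment bound in the style of Bennett (1962).

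**Memorization.** Our constructions use known ingredients. Serving a group of points with one neuron aligned with their sum appears in Bubeck, Li & Nagaraj (2021). Baum (1988) passes hyperplanes through groups of points. Vershynin (2020) and Rajput et al. (2021) memorize with deep threshold networks that first map inputs to binary codes. The bound on the number of cube vertices in a subspace is found in Odlyzko (1988). Our addition is the control of class stability.

## 3 Preliminaries and Notation

Let $\mathcal X\subset\mathbb R^d$ be a Borel set, and let $(x_i,y_i)_{i\le n}$ be i.i.d. with law $\mu$ on $\mathcal X\times\{-1,1\}$. We also write $\mu$ for the input marginal. Classifiers are Borel maps $f:\mathcal X\to\{-1,1\}$. The population and empirical $0$–$1$ risks are $R(f)$ and $\hat R(f)$. We set $\operatorname{sgn}(0)=1$, and $K$ denotes an absolute constant that may change between occurrences.

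**Definition 1 (Margin and Class Stability).** The margin and the class stability of $f$ are
$$
h_f(x)=\inf\{\|x-z\|_2: z\in\mathcal X,\ f(z)\ne f(x)\},\qquad S(f)=\mathbb E[h_f],
$$
with $\inf\emptyset=\infty$. We fix a *majority label* $y_f$ with $\mu(f=y_f)\ge1/2$ and call $A_f=\{f\neq y_f\}$ the *minority region*.

**Definition 2 (Isoperimetry).** The measure $\mu$ is $c$-isoperimetric if every bounded $L$-Lipschitz $u:\mathcal X\to\mathbb R$ satisfies
$$
\mu(|u-\mathbb Eu|\ge t)\le2e^{-dt^2/(2cL^2)}\qquad(t\ge0).
$$

By truncation, the same bound holds for unbounded Lipschitz functions. Integrating it gives $\operatorname{Var}(u)\le4cL^2/d$. The uniform measure on $\mathbb S^{d-1}$, $d\ge3$, is isoperimetric with $c=d/(d-1)$. This follows from its logarithmic Sobolev inequality and Herbst's argument (Mueller & Weissler, 1982; Ledoux, 2001).

With independent uniform signs $\sigma_i$, the Rademacher complexity is
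$$
\mathcal R_{n,\mu}(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|\le1 .
$$
For infinite classes we use outer expectations where needed. Write $N(B)=\#\{i:x_i\in B\}$. If $f$ is constant outside $B$, then
$$
\Big|\sum_i\sigma_if(x_i)\Big|\le\Big|\sum_i\sigma_i\Big|+2N(B),\qquad\text{and}\qquad\mathbb E\Big|\sum_i\sigma_i\Big|\le\sqrt n.\tag{2}
$$

## 4 A Sharp Law of Robustness for Classification

We use two assumptions.

- **(H1)** The input marginal is $c$-isoperimetric.
- **(H2)** The class $\mathcal F$ is finite. We write $p=\log|\mathcal F|$.

The domain may be unbounded or disconnected, and the decision regions are arbitrary Borel sets. Geometry enters only through the following lemma, proved in Appendix A.

**Lemma 3 (Small Minority Region).** *Assume (H1). Let $S(f)\ge S>0$ and $s=S\sqrt{d/c}$. Then*
$$
\mu(A_f)\le225\,e^{-s^2/2}.
$$
*If $s\ge6$, then also $\mu\{x:\operatorname{dist}(x,A_f)\le\sqrt{c/d}\}\le2e^{-s^2/8}$.*

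**Theorem 4 (Sharp Rademacher Bound).** *Assume (H1) and (H2), and let $S(f)\ge S>0$ for all $f\in\mathcal F$. Then*
$$
\mathcal R_{n,\mu}(\mathcal F)\le\frac1{\sqrt n}+\frac{4c\,(p+6n)}{ndS^2}.\tag{3}
$$

*Proof sketch.* After the majority label is subtracted, only sample points in $A_f$ contribute. By Lemma 3, the moment generating function of each contribution stays bounded up to the parameter $s^2/2$. We apply the maximal inequality at that parameter. See Appendix B. ∎

**Remark 5.** Put $\rho=cp/(ndS^2)$. For $p\ge n$, the right side of (3) is at most $n^{-1/2}+28\rho$, whereas (1) contains $\sqrt\rho$. For example, if $p\asymp n$ and $S,c\asymp1$, the stability term improves from $d^{-1/2}$ to $d^{-1}$.

The same argument bounds the generalization gap directly, which preserves the constant.

**Corollary 6 (Sharp Law of Robustness).** *Assume (H1) and (H2). Fix $\delta\in(0,1)$ and put $\eta=\sqrt{\log(4/\delta)/(2n)}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
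$$
|R(f)-\hat R(f)|\le\eta+\frac{2c\,(p+9n+\log(2/\delta))}{nd\,S(f)^2}.\tag{4}
$$
*On this event, with $R^*=\min_{f\in\mathcal F}R(f)$ and any $\varepsilon>\eta$,*
$$
\hat R(f)\le R^*-\varepsilon\quad\Longrightarrow\quad S(f)\le\sqrt{\frac{2c\,(p+9n+\log(2/\delta))}{(\varepsilon-\eta)\,nd}} .
$$

The proof is in Appendix C. The corresponding bound of von Berg et al. (2026, Corollary 6) is of order $\varepsilon^{-1}\sqrt{cp/(nd)}$.

We next show that nothing more can be gained. Let $\mu$ be uniform on $\mathcal X=\mathbb S^{d-1}$. Call a class *admissible* if $\log|\mathcal F|\le p$ and all its members have stability at least $S$. Let $\mathcal R^{\max}$ be the supremum of $\mathcal R_{n,\mu}(\mathcal F)$ over admissible classes.

**Theorem 7 (Optimality).**

1. *There is an absolute constant $K$ such that, if $d\ge K$, $0<S\le1/K$, $p\ge n$ and $n\le d\,e^{dS^2}$, then*
$$
\mathcal R^{\max}\ge\frac1K\left(\frac1{\sqrt n}+\min\Big\{1,\frac p{ndS^2}\Big\}\right).
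$$

2. *Let $n\to\infty$, $S\to0$, $dS^2/\log n\to\infty$ and $p/(ndS^2)\to\rho\in(0,\infty)$. Then*
$$
\mathcal R^{\max}\longrightarrow\min\{1,4\rho\}.
$$
*If the labels are uniform and independent of the inputs, there are admissible classes whose smallest training error converges in probability to $\max\{0,\frac12-2\rho\}$.*

*Proof sketch.* We use unions of spherical caps whose centers come from a finite list, and count the cost of covering prescribed sample points. See Appendix D. ∎

The last condition in part 1 holds whenever $d\ge n$ or $S\ge\sqrt{\log n/d}$. Every value of $(n,p,dS^2)$ with $p\ge n$ is therefore covered once $d$ is large. Part 2 shows that the constants $4$ in (3) and $2$ in (4) cannot be lowered. Both constructions satisfy the topological assumptions behind (1).

**Remark 8.** By Lemma 3, a classifier with $S(f)\gg\sqrt{c/d}$ is nearly constant. Stable and accurate classification of balanced data thus calls for a mixture of isoperimetric distributions. For $r$ components, with expected margin at least $S$ under each, (3) holds with $\sqrt{r/n}$ in place of $1/\sqrt n$. For any finite number of labels, (4) holds with $2\eta$ in place of $\eta$. Appendix H proves both statements.

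## 5 Laws of Robustness for Infinite Function Classes

We begin with the setting of von Berg et al. (2026, Theorem 13).

- **(H3)** $\mathcal F=\{\operatorname{sgn}\circ g_w:w\in\mathcal W\}$, where $g_w:\mathcal X\to[-1,1]$, the set $\mathcal W\subset\mathbb R^p$ has diameter at most $W$, and $\|g_w-g_{w'}\|_\infty\le J\|w-w'\|$.

Their bound is stated in terms of the normalized co-stability $\mathbb E|g|/\operatorname{Lip}(g)$. Its leading term can also be squared (Appendix E).

**Proposition 9.** *Assume (H1) and (H3). If every $g_w$ is $L$-Lipschitz and $\mathbb E|g_w|\ge S^*>0$, then*
$$
\mathcal R_{n,\mu}(\mathcal F)\le\frac1{\sqrt n}+\frac{64\,cL^2}{(S^*)^2}\cdot\frac{p\log(1+8WJ/S^*)+2n}{nd}.
$$

We now return to class stability itself. Let $H(t)=\mathbf 1_{t\ge0}$, and let $\Phi$ be a set of maps $\{0,1\}^k\to\{-1,1\}$. Define
$$
\mathcal N(k,\Phi)=\big\{x\mapsto\phi\big(H(a_1(x)),\dots,H(a_k(x))\big):\ \phi\in\Phi,\ a_1,\dots,a_k\text{ affine}\big\}.
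$$
Neither the size nor the precision of the coefficients is restricted. We assume that thin slabs carry little mass.

- **(H4)** $\mathcal X=\mathbb R^d$, the inputs lie in the unit ball $\mathbb B$, and $\mu(|\langle w,x\rangle-b|\le t)\le\kappa t$ for all unit vectors $w$, all $b\in\mathbb R$ and all $t>0$.

The uniform measure on the sphere satisfies (H4) with $\kappa=\sqrt d$ for $d\ge3$.

**Theorem 10 (Heaviside First Layer).** *Assume (H1) and (H4). Let $\Phi$ have VC dimension at most $V$, an integer $V\ge1$, and let $\mathcal F=\{f\in\mathcal N(k,\Phi):S(f)\ge S\}$. For a suitable absolute constant $K$, put*
$$
\Delta=K\left(\frac Vn+\frac{c\,(kd+n)\log(2nkd\kappa)}{ndS^2}\right).
$$
*With probability at least $1-2/n$, all $f\in\mathcal F$ satisfy $N(A_f)\le n\Delta$. Moreover, $\mathcal R_{n,\mu}(\mathcal F)\le n^{-1/2}+\Delta$.*

*Proof sketch.* Rounding the first layer can change the output only at points very close to a hyperplane. With high probability, there are only $O(kd)$ such incidences between sample points and hyperplanes. For each sample point, we record the approximate position of the affine subspace on which its nearby neurons keep their exact values. A sign-pattern count bounds the number of these records, however ill-conditioned the weights are. A ghost-sample argument handles $\Phi$. See Appendix F. ∎

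For one hidden layer we may take $V=k+1$, and $kd$ is the parameter count up to a constant. Theorem 10 then plays the role of Theorem 4 for arbitrary real weights. With a second hidden layer, no such bound holds.

**Theorem 11 (Two Hidden Layers).** *Let $\mathcal X=\mathbb R^d$, let the inputs be uniform on $\mathbb S^{d-1}$, and let $n\ge2$ and $m$ be integers with $8\log_2n\le m\le d$. There is a fully connected Heaviside architecture with two hidden layers and at most $K(n+md)$ parameters with the following property. With probability at least $1-n^{-5}$, it realizes every labeling of the sample by a classifier with*
$$
S(f)\ge\tfrac1{10}\sqrt{m/d}.
$$
*Only $K(n+m)$ parameters need to be nonzero. The same holds for ReLU networks with two hidden layers and all parameters in $[-1,1]$.*

*Proof sketch.* The first layer maps inputs to vertices of a cube. The second tests whether a vertex lies in the affine hull of a group of positive examples. Few vertices pass, and a typical input is far from all the corresponding orthants. See Appendix G. ∎

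**Remark 12.** Take $m=d$ and $d^2\le n\le2^{d/8}$. Then $O(n)$ parameters interpolate arbitrary labels with stability $1/10$. Restricted to the sphere and with clipped output, the ReLU class satisfies (H3) with polynomial $W$ and $J$. Hence class stability cannot replace normalized co-stability in Proposition 9, or in Theorem 13 of von Berg et al. The resource being used is precision. By Corollary 6, a quantized version needs $\Omega(d)$ bits per parameter.

**Corollary 13 (The Price of Stability by Depth).** *There are absolute constants $K_0,K$ such that the following holds. Let $\mathcal X=\mathbb R^d$, let the inputs be uniform on $\mathbb S^{d-1}$, and let the labels be uniform and independent of the inputs. Suppose that $n\ge d\ge3$ and $K_0\sqrt{\log n/d}\le S\le1/K_0$.*

*Consider fully connected Heaviside architectures that, with probability at least $1/2$, contain an interpolant with stability at least $S$. Let $p_1$ be their least parameter count with one hidden layer, and $p_2$ the least with two or more. Then*
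$$
\frac{ndS^2}{K\log n}\le p_1\le K\,ndS^2,\qquad\frac1K\Big(\frac n{\log n}+d^2S^2\Big)\le p_2\le K\,(n+d^2S^2).
$$

## 6 Discussion and Future Work

For finite classes, the price of class stability is $dS^2/(2c)$ units of $\log|\mathcal F|$ for each sample point given the minority label, to leading order. Whether this price can be expressed as a number of real parameters depends on the architecture.

**Theoretical directions.** We do not know whether Theorem 10 has an analogue for ReLU networks with one hidden layer and arbitrary weights. We also leave open the logarithms in Corollary 13, the optimal rate for $p\ll n$, and the optimal rate on the sphere when $dS^2\ll\log(n/d)$.

**Empirical directions.** Our results are theoretical, and the networks of Theorem 11 are built by hand with high-precision weights. It would be interesting to measure how the stability of trained networks depends on numerical precision, and how it is distributed across clusters of the data.

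## References

- E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.*, 1962.
- J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok. The price of robustness: Stable classifiers need overparameterization. *ICLR*, 2026. arXiv:2603.02806.
- S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- S. Das, J. Batra, P. Srivastava. A direct proof of a unified law of robustness for Bregman divergence losses. arXiv:2405.16639, 2025.
- L. Devroye. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.*, 1982.
- A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
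- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Z. N. D. Liu, A. C. Hansen. Do stable neural networks exist for classification problems? arXiv:2401.07874, 2024.
- S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- M. More et al. Does order matter: Connecting the law of robustness to robust generalization. arXiv:2602.20971, 2026.
- C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 1982.
- A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory A*, 1988.
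- T. J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026a.
- T. J. Peter. A modular law of robustness. arXiv:2612.36590, 2026b.
- S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. *NeurIPS*, 2021.
- A. Shafahi et al. Are adversarial examples inevitable? *ICLR*, 2019.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

## A The Minority Region (Lemma 3)

We may assume that $A=A_f$ is nonempty. Rescale distances so that $c/d=1$. Put
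$$
u=\operatorname{dist}(\cdot,A),\quad v=\operatorname{dist}(\cdot,\mathcal X\setminus A),\quad\alpha=\mathbb Eu,\quad\beta=\mathbb Ev,\quad q=\mu(A)\le\tfrac12 .
$$
Both functions are $1$-Lipschitz on any domain, and $h_f=u+v$. Hence $s\le\alpha+\beta$.

Since $u$ vanishes on $A$ and $v$ vanishes off $A$, isoperimetry gives
$$
q\le2e^{-\alpha^2/2},\qquad\tfrac12\le2e^{-\beta^2/2}.
$$
In particular $\beta^2/2\le\log4$. Cauchy–Schwarz and $\operatorname{Var}(v)\le4$ give
$$
\beta^2=(\mathbb E[v\mathbf 1_A])^2\le q(4+\beta^2),
$$
so $\beta^2\le8q$.

The first claim is trivial if $q=0$. Otherwise, since $q\log(2/q)$ increases on $(0,1/2]$,
$$
\alpha\beta\le\sqrt{16q\log(2/q)}\le\sqrt{8\log4}.
$$
Therefore
$$
\frac{s^2}2\le\frac{\alpha^2}2+\alpha\beta+\frac{\beta^2}2\le\log\frac2q+\sqrt{8\log4}+\log4 .
$$
The first claim follows from $8e^{\sqrt{8\log4}}<225$.

For the second claim, $\beta<2$ gives $\alpha\ge s-2$. If $s\ge6$, then $\mu(u\le1)\le2e^{-(s-3)^2/2}\le2e^{-s^2/8}$. ∎

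## B Proof of the Rademacher Bound (Theorem 4)

Let $Z_f=\sum_i\sigma_i\mathbf 1_{A_f}(x_i)$. Since $f=y_f(1-2\mathbf 1_{A_f})$,
$$
\mathcal R_{n,\mu}(\mathcal F)\le\frac1{\sqrt n}+\frac2n\,\mathbb E\max_f|Z_f| .
$$
Take $\lambda=dS^2/(2c)$. Lemma 3 and the inequality $\cosh\lambda-1\le e^\lambda/2$ give
$$
\mathbb Ee^{\pm\lambda Z_f}=\big(1+\mu(A_f)(\cosh\lambda-1)\big)^n\le(227/2)^n .
$$
By Jensen's inequality,
$$
\lambda\,\mathbb E\max_f|Z_f|\le\log\sum_f\mathbb E\big[e^{\lambda Z_f}+e^{-\lambda Z_f}\big]\le p+\log2+n\log\frac{227}2\le p+6n .
$$
Substituting $\lambda$ proves (3). ∎

## C Proof of the Law of Robustness (Corollary 6)

By Hoeffding's inequality, with probability at least $1-\delta/2$, both constant classifiers have $|R-\hat R|\le\eta$. The losses of $f$ and of the constant $y_f$ agree outside $A_f$. On this event, therefore,
$$
|R(f)-\hat R(f)|\le\eta+\mu(A_f)+N(A_f)/n\qquad\text{for all }f.\tag{5}
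$$

If $A_f=\emptyset$ or $S(f)=0$, then (4) is immediate. For any other $f$, put $\lambda_f=dS(f)^2/(2c)\in(0,\infty)$ and $q=\mu(A_f)$. Lemma 3 says that $qe^{\lambda_f}\le225$, so $\mathbb Ee^{\lambda_fN(A_f)}\le226^n$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all these $f$ satisfy
$$
\lambda_fN(A_f)\le p+n\log226+\log(2/\delta).
$$
Also $\lambda_fq\le q\log(225/q)\le\frac12\log450$. Since $\log226+\frac12\log450<9$, inserting both bounds in (5) gives (4).

Finally, $\hat R(f)\le R^*-\varepsilon$ implies $R(f)-\hat R(f)\ge\varepsilon$. Solving (4) for $S(f)$ gives the implication. ∎

## D Proof of Optimality (Theorem 7)

Let $x$ be uniform on the sphere and let $u$ be a unit vector. The even moments of $\langle u,x\rangle$ are at most those of a centered Gaussian of variance $1/d$, so $\mathbb Ee^{\lambda\langle u,x\rangle}\le e^{\lambda^2/(2d)}$. Hence, for $\theta\ge0$ and a finite nonempty set $U$ of unit vectors,
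$$
\mathbb P\big(\langle u,x\rangle\ge\theta/\sqrt d\big)\le e^{-\theta^2/2},\qquad\mathbb E\max_{u\in U}\langle u,x\rangle\le\sqrt{2\log|U|/d}.\tag{6}
$$

The *cap classifier* $f_U$ equals $1$ exactly where $\max_{u\in U}\langle u,x\rangle\ge\theta/\sqrt d$. Whether margins are measured in the sphere or in $\mathbb R^d$, we have $h_{f_U}(x)\ge\theta/\sqrt d-\max_{u\in U}\langle u,x\rangle$. Thus
$$
S(f_U)\ge\big(\theta-\sqrt{2\log|U|}\big)/\sqrt d.\tag{7}
$$
We also allow $U=\emptyset$, which gives a constant classifier.

**Lemma 14.** *Let $d\ge K$, $0<S\le1/K$ and $1\le t\le n\le de^{dS^2}$. Put $\theta=\max\{16,\lceil4S\sqrt d\rceil\}$. There is a class $\mathcal C_t$ of cap classifiers with the following properties.*

- *Each member has at most $1+200t\theta^2/d$ caps and stability at least $S$.*
- *$\log|\mathcal C_t|\le200t\theta^2$.*
- *For every fixed $T\subset[t]$, there is a random $f\in\mathcal C_t$ such that $\mathbb P\big(f(x_i)\ne2\cdot\mathbf 1_{i\in T}-1\big)\le e^{-\theta^2/4}$ for all $i\le n$.*

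*Proof.* For large $K$ we have $100\theta^2\le d$. Set
$$
g=\min\{t,\lfloor d/(100\theta^2)\rfloor\},\qquad m=100g\theta^2\le d,\qquad k=\lceil t/g\rceil .
$$
Then $km\le200t\theta^2$. Since $\theta\ge16$ and $dS^2\le\theta^2/16$, we also have
$$
k\le1+200t\theta^2/d\le201\theta^2e^{dS^2}\le e^{\theta^2/8}.
$$
Let $\mathcal C_t$ consist of all $f_U$ with $|U|\le k$ and $U\subset\{\pm m^{-1/2}\}^m\times\{0\}^{d-m}$. It has at most $(2^m+1)^k\le e^{km}$ members. By (7), each has stability at least $\theta/(2\sqrt d)\ge S$.

Write $x_i=z_i/\|z_i\|$ with independent standard Gaussian vectors $z_i$. Split $T$ into at most $k$ nonempty groups of size at most $g$. For each group $G$, put into $U$ the vector $u_G$ whose coordinates are $m^{-1/2}\operatorname{sgn}(\sum_{j\in G}z_{jl})$ for $l\le m$ and zero otherwise.

If $i\notin T$, then $x_i$ is independent of $U$. Its error probability is at most $ke^{-\theta^2/2}\le e^{-\theta^2/4}$.

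Now let $i\in G$. The variables $\xi_l=z_{il}\operatorname{sgn}(\sum_{j\in G}z_{jl})$, $l\le m$, are i.i.d. By symmetry within the group, their mean is $\nu=\sqrt{2/(\pi|G|)}$, so $m\nu^2\ge36\theta^2$. For $0\le\lambda\le1/2$, the inequality $e^r\le r+e^{r^2}$ gives
$$
\mathbb Ee^{-\lambda\xi_l}\le-\lambda\nu+(1-2\lambda^2)^{-1/2}\le1-\lambda\nu+2\lambda^2 .
$$
Taking $\lambda=\nu/8$ yields
$$
\mathbb P\Big(\sum_l\xi_l\le m\nu/2\Big)\le e^{-m\nu^2/32}\le e^{-\theta^2}.
$$
Gaussian concentration gives $\mathbb P(\|z_i\|>3\sqrt d)\le e^{-2d}\le e^{-\theta^2}$. Outside these two events, $\langle u_G,x_i\rangle\ge\sqrt m\,\nu/(6\sqrt d)\ge\theta/\sqrt d$. The error probability is thus at most $2e^{-\theta^2}\le e^{-\theta^2/4}$. ∎

**Proof of part 1.** A single constant classifier gives $\mathcal R^{\max}\ge1/\sqrt{2n}$, by Khintchine's inequality.

Let $t=\min\{n,\lfloor p/(200\theta^2)\rfloor\}$. If $t\ge1$, then $\mathcal C_t$ is admissible. Condition on $\sigma_1,\dots,\sigma_t$ and apply Lemma 14 with $T=\{i\le t:\sigma_i=1\}$. The expectation of $\sigma_if(x_i)$ is at least $1/2$ for $i\le t$ and is zero for $i>t$. Hence $\mathcal R^{\max}\ge t/(2n)$, which is also true for $t=0$.

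Together, the two bounds give
$$
K\,\mathcal R^{\max}\ge\frac1{\sqrt n}+\frac{t+1}n\ge\frac1{\sqrt n}+\min\Big\{1,\frac p{200n\theta^2}\Big\}.
$$
Since $\theta^2\le K\max\{1,dS^2\}$ and $p\ge n$, the claim follows. ∎

**Proof of part 2.** Here $d\to\infty$ and $c\to1$. Theorem 4 gives $\limsup\mathcal R^{\max}\le\min\{1,4\rho\}$. Corollary 6 with $\delta=1/n$ gives the required lower bound on the training error, because every classifier has risk $1/2$. It remains to construct the classes.

Let $\theta=S\sqrt d+\sqrt{8\log n}$, so that $\theta^2=(1+o(1))dS^2=o(d)$. Let $\gamma$ be the measure of one cap. By (6), $\gamma\le n^{-4}$. The density of $\langle u,x\rangle$ is $\kappa_d(1-r^2)^{(d-3)/2}$, with $\kappa_d\sim\sqrt{d/(2\pi)}$. Integrating it from $\theta/\sqrt d$ to $(\theta+1)/\sqrt d$ gives, for large $n$,
$$
\gamma\ge\tfrac14\big(1-(\theta+1)^2/d\big)^{d/2}=e^{-(1+o(1))\theta^2/2}.
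$$

Take $M=\lceil2\gamma^{-1}\log n\rceil$ caps with independent uniform centers. The expected uncovered mass is $(1-\gamma)^M\le n^{-2}$. Fix a list of centers that achieves this bound. Note that $\log(M+1)=(1+o(1))dS^2/2$.

Set $t=\min\{n,\lfloor p/\log(M+1)\rfloor\}$, so that $t/n\to\min\{1,2\rho\}$. Let $\mathcal F$ consist of all $f_U$ that use at most $t$ of the listed centers. It has at most $(M+1)^t$ members, so it is admissible by (7).

Condition on the labels. Let $n_+$ of them be positive, and let $T$ contain the first $\min\{t,n_+\}$ positive indices. For each $i\in T$, select the first listed cap containing $x_i$, if there is one. All selections succeed with probability at least $1-1/n$. The remaining inputs are independent of the selected caps, and they all avoid these caps with probability at least $1-n^2\gamma$.

On both events, the training error is $(n_+-|T|)/n$. This tends to $\max\{0,\frac12-2\rho\}$ in probability. Since $\frac1n\sum_iy_if(x_i)=1-2\hat R(f)$ and the labels are Rademacher signs, we also get $\liminf\mathcal R^{\max}\ge\min\{1,4\rho\}$. ∎

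## E Proof of the Co-Stability Bound (Proposition 9)

Put $s=(S^*/L)\sqrt{d/c}$. If $s<4$, the bound exceeds one, so assume $s\ge4$. Choose an $S^*/(4J)$-net inside $\mathcal W$ with $M\le(1+8WJ/S^*)^p$ points.

Let $g$ be the score at a net point. The variance bound gives $\mathbb E|g-\mathbb Eg|\le2S^*/s\le S^*/2$, and hence $|\mathbb Eg|\ge S^*/2$. Put $y=\operatorname{sgn}(\mathbb Eg)$ and $B_g=\{yg\le S^*/4\}$. By isoperimetry, $\mu(B_g)\le2e^{-s^2/32}$. Every score within $S^*/4$ of $g$ in the uniform norm has sign $y$ outside $B_g$.

For $\lambda=s^2/32$ we have $\mathbb Ee^{\lambda N(B_g)}\le3^n$. Jensen's inequality then gives
$$
\mathbb E\max_gN(B_g)\le\frac{32(\log M+2n)}{s^2}.
$$
Now apply (2). ∎

## F Proof of the Bound for Heaviside Networks (Theorem 10)

Put
$$
s=S\sqrt{d/c},\qquad\Lambda=\log(2nkd\kappa),\qquad\tau=(3\kappa n)^{-2},\qquad M=\lfloor e^{s^2/8}/2\rfloor .
$$
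Taking $t=1$ and $b=0$ in (H4) shows that $\kappa\ge1$. By (H1), some slab of half-width $2\sqrt{c/d}$ has mass above $1/2$. Hence $\sqrt{c/d}\ge1/(4\kappa)\ge\tau$.

If $s^2$ is below a fixed multiple of $\Lambda$, then $\Delta\ge1$ for large $K$ and there is nothing to prove. We may therefore assume that
$$
s\ge6,\qquad M\ge(3n)^4,\qquad\log M\ge s^2/16 .
$$
Lemma 3 then gives
$$
\mu\{x:\operatorname{dist}(x,A_f)\le\tau\}\le1/M\qquad\text{for all }f\in\mathcal F.\tag{8}
$$

We use the network formula for $f$ only on the ball $2\mathbb B$. There we may assume that $a_j(x)=\langle w_j,x\rangle-b_j$ with $\|w_j\|=1$ and $|b_j|\le3$. Indeed, a neuron that is nonconstant on $2\mathbb B$ can be rescaled to this form, and a constant one can be replaced by one with $b_j=\pm3$. Call such affine functions *normalized*. The set $A_f$ still refers to the original classifier.

**Step 1: few incidences.** The normalized pairs $(w,b)$ have a $\tau$-net of size at most $(1+8/\tau)^{d+1}\le\tau^{-4d}$. If $x\in\mathbb B$ and $|a(x)|\le\tau$, then the nearest net function $a'$ satisfies $|a'(x)|\le3\tau$.

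By (H4), a fixed slab $\{|a'|\le3\tau\}$ contains $10d$ or more sample points with probability at most $(3\kappa\tau n)^{10d}=\tau^{5d}$. Thus, with probability at least $1-\tau^d\ge1-1/n$,
$$
\#\{i:|a(x_i)|\le\tau\}\le10d\qquad\text{for every normalized }a.\tag{9}
$$

**Step 2: a short record of the first layer.** Given a sample in $\mathbb B^n$ satisfying (9) and a normalized first layer, put
$$
J_i=\{j:|a_j(x_i)|\le\tau\},\qquad\text{so that}\qquad\sum_i|J_i|\le10kd .
$$
Let $\pi_i$ be the orthogonal projection onto the affine subspace
$$
\{z:a_j(z)=a_j(x_i)\text{ for all }j\in J_i\}.
$$
Explicitly, $\pi_i(z)=(I-P_i)z+P_ix_i$, where $P_i$ projects onto $\operatorname{span}\{w_j:j\in J_i\}$. All coefficients of $\pi_i$ lie in $[-1,1]$.

Round every coefficient of $a_j$ and of $\pi_i$ down to a multiple of $\zeta=\tau/(16d)$. This gives affine maps $\hat a_j$ and $\hat\pi_i$ with
$$
|\hat a_j(x)-a_j(x)|\le\tau/8,\qquad\|\hat\pi_i(x)-\pi_i(x)\|\le\tau/8\qquad(x\in\mathbb B).\tag{10}
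$$
The *record* consists of the maps $\hat a_j$ and $\hat\pi_i$, the sets $J_i$, and the bits $H(a_j(x_i))$ for $j\in J_i$. Let $\Sigma$ be the set of all records that arise from any such sample and first layer. This set is deterministic, and we claim that
$$
\log|\Sigma|\le Kkd\Lambda.\tag{11}
$$

There are at most $(6/\zeta+2)^{k(d+1)}$ choices for the $\hat a_j$. For each $i$, choose $I_i\subset J_i$ indexing a basis of $\operatorname{span}\{w_j:j\in J_i\}$. The sets $J_i$, the sets $I_i$ and the recorded bits are specified by at most $10kd$ pairs $(i,j)$, each carrying two bits. This gives at most $(4nk+1)^{10kd}$ choices.

Fix these choices. Let $W_i$ have rows $w_j$, $j\in I_i$, and put $t_i=W_ix_i$. If $I_i$ is empty, $\pi_i$ is the identity. Otherwise
$$
\pi_i(z)=z-W_i^\top(W_iW_i^\top)^{-1}(W_iz-t_i).
$$
Regard the entries of all $w_j$ and all $t_i$ as variables. There are at most $11kd$ of them. By Cramer's rule, each coefficient of $\pi_i$ has the form $Q/\det(W_iW_i^\top)$. The numerator and denominator are polynomials of degree at most $2d$, and the denominator is positive. The rounded coefficient is therefore determined by the signs of
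$$
Q-r\zeta\det(W_iW_i^\top),\qquad r\in\mathbb Z,\quad|r|\le1/\zeta+1 .
$$
Over all coefficients and all $i$, there are at most $nd(d+1)(2/\zeta+3)$ such polynomials.

We use Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995): $q$ real polynomials of degree at most $D$ in $v\le q$ variables take at most $(8eDq/v)^v$ sign vectors in $\{-1,0,1\}^q$. The weaker bound $(8eDq)^v$ also holds for $q<v$, since it then exceeds $3^q$. As $\log(1/\zeta)\le K\Lambda$, this proves (11).

**Step 3: small sets that capture the minority points.** Given a record, define
$$
D_i=\big\{x\in\mathbb B:\ \|\hat\pi_i(x)-x\|\le\tau/8,\ \ |\hat a_j(x)|>\tau/2\text{ for all }j\notin J_i\big\}.
$$
Define $\omega_i(x)\in\{0,1\}^k$ to have the recorded bit in each coordinate $j\in J_i$, and $H(\hat a_j(x))$ in each other coordinate. For $\phi\in\Phi$ and a label $y$, put
$$
B_i^{\phi,y}=\{x\in D_i:\phi(\omega_i(x))\ne y\}.
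$$
These sets depend only on the record, $\phi$ and $y$.

Suppose that the record comes from the sample and from some $f\in\mathcal F$ with output map $\phi$. Since $\pi_i(x_i)=x_i$, (10) shows that $x_i\in D_i$ and that $\omega_i(x_i)$ is the true activation vector at $x_i$. Hence
$$
x_i\in A_f\quad\Longrightarrow\quad x_i\in B_i^{\phi,y_f}.\tag{12}
$$

Next, let $x\in D_i$ and $z=\pi_i(x)$. Then $\|z-x\|\le\tau/4$, and in particular $z\in2\mathbb B$. For $j\in J_i$ we have $a_j(z)=a_j(x_i)$ exactly. For $j\notin J_i$ we have $|a_j(z)-\hat a_j(x)|\le3\tau/8<|\hat a_j(x)|$. So the activation vector at $z$ is $\omega_i(x)$, and $f(z)=\phi(\omega_i(x))$.

Every point of $B_i^{\phi,y_f}$ is thus within $\tau$ of $A_f$. By (8),
$$
\mu\big(B_i^{\phi,y_f}\big)\le1/M\qquad\text{for all }i.\tag{13}
$$

**Step 4: a ghost sample.** We use a ghost sample much larger than the original one, as in Devroye (1982). Fix a record in $\Sigma$, a label $y$ and a set $T\subset[n]$ of size $t$. Let $\Phi'$ consist of those $\phi\in\Phi$ with $\mu(B_i^{\phi,y})\le1/M$ for all $i$. Let $P_T$ be the probability that some $\phi\in\Phi'$ has $x_i\in B_i^{\phi,y}$ for all $i\in T$.

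Draw independent points $x_{i,r}\sim\mu$ for $i\in T$ and $r\in[M]$, and independent uniform indices $r_i\in[M]$. Let $E$ be the event that some $\phi\in\Phi'$ satisfies
$$
x_{i,r}\in B_i^{\phi,y}\iff r=r_i\qquad\text{for all }i\in T,\ r\in[M].
$$

First condition on the indices and on the points $x_{i,r_i}$. With probability $P_T$, some $\phi\in\Phi'$ captures all of these points. Fix one such $\phi$. The other points all avoid their respective sets with probability at least $(1-1/M)^{(M-1)t}\ge e^{-t}$. Hence $\mathbb P(E)\ge e^{-t}P_T$.

Now condition on all the points instead. The membership pattern is determined by the values of $\phi$ on the at most $tM$ vectors $\omega_i(x_{i,r})$. By the Sauer–Shelah lemma, there are at most $(tM+1)^V$ patterns. Each is compatible with at most one choice of $(r_i)$. Hence $\mathbb P(E)\le(tM+1)^VM^{-t}$.

For $5V\le t\le n$, the assumption $M\ge(3n)^4$ now gives
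$$
\sum_{|T|=t}P_T\le(en)^t(tM+1)^VM^{-t}\le M^{t/4+5V/4-t}\le M^{-t/2}\le e^{-ts^2/32}.
$$

**Step 5: conclusion.** Take $t=5V+\lceil32s^{-2}\log(2n|\Sigma|)\rceil$. If $t\le n$, the last bound, summed over all records and both labels, is at most $1/n$. By (9), (12) and (13), with probability at least $1-2/n$, all $f\in\mathcal F$ have $N(A_f)<t$. If $t>n$, this conclusion is automatic.

By (11), $t\le K(V+kd\Lambda/s^2)$, which proves the first assertion. Inequality (2) gives $\mathcal R_{n,\mu}(\mathcal F)\le n^{-1/2}+2(t+2)/n$, which proves the second. ∎

## G The Role of Depth (Theorem 11 and Corollary 13)

### G.1 Proof of Theorem 11

Let $r=\lfloor m/8\rfloor$. Split $[n]$ into $k=\lceil n/r\rceil$ fixed groups of size at most $r$. Write $x^{(l)}$ for the $l$-th coordinate of $x$, and put $\chi(x)=(H(x^{(l)}))_{l\le m}$. The codes $\chi(x_i)$ are independent and uniform on $\{0,1\}^m$.

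An affine subspace of dimension at most $r$ contains at most $2^r$ vertices of the cube, because some $r$ coordinates determine its points. Hence, except with probability $n^22^{r-m}\le2^{-5m/8}\le n^{-5}$,
$$
\chi(x_i)\notin\operatorname{aff}\{\chi(x_j):j\in G\setminus\{i\}\}\qquad\text{for all }i\text{ and all groups }G.\tag{14}
$$

**Interpolation.** Assume (14) and fix any labeling. For each group $G$, let $F_G$ be the affine hull of its positive codes. Choose an affine function $a_G$ that vanishes on $F_G$ and at no cube vertex outside $F_G$. Such a function exists because each of the finitely many excluded vertices rules out a proper subspace of the affine functions vanishing on $F_G$. If $F_G$ is empty, take $a_G=1$. Define
$$
f(x)=\operatorname{sgn}\Big(\sum_G\big[H(a_G(\chi(x)))+H(-a_G(\chi(x)))\big]-k-\tfrac12\Big).
$$
Then $f(x)=1$ exactly when $\chi(x)$ lies in $Q=\{0,1\}^m\cap\bigcup_GF_G$. By (14), $f$ interpolates the labels.

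The hidden widths are $m$ and $2k$, and $km\le16n+m$. The first layer has only $m$ nonzero weights. This gives both parameter counts.

**Stability.** If $Q$ is empty, $f$ is constant. Otherwise $1\le|Q|\le n2^r\le2^{m/4}$. If $\chi(z)=\omega$, then for every $x$ and every $l\le m$,
$$
|x^{(l)}-z^{(l)}|\ge\tfrac12\big(|x^{(l)}|-(2\omega_l-1)x^{(l)}\big).
$$
Summing over $l$ and using Cauchy–Schwarz gives, whenever $\chi(x)\notin Q$,
$$
h_f(x)\ge\frac1{2\sqrt m}\Big(\sum_{l\le m}|x^{(l)}|-\max_{\omega\in Q}\sum_{l\le m}(2\omega_l-1)x^{(l)}\Big).\tag{15}
$$
If $\chi(x)\in Q$, the right side is zero, so (15) holds everywhere.

A standard Gaussian vector is the product of a uniform point on the sphere and an independent radius of mean at most $\sqrt d$. Hence $\mathbb E|x^{(l)}|\ge\sqrt{2/(\pi d)}$. Together with (6), this gives
$$
S(f)\ge\frac12\left(\sqrt{\frac2\pi}-\sqrt{\frac{\log2}2}\right)\sqrt{\frac md}>\frac1{10}\sqrt{\frac md}.
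$$

**ReLU networks.** Scale each $a_G$ so that its nonzero values on the cube have modulus at least one. Let $\Gamma$ bound the moduli of all their coefficients. Choose $0<\tau<\min_{i,l}|x_i^{(l)}|$, which is possible almost surely. The $3m$ units $(x^{(l)}+\tau)_+$, $(x^{(l)})_+$ and $(x^{(l)}-\tau)_+$ linearly generate
$$
\tilde\chi_l(x)=\frac{(x^{(l)}+\tau)_+-(x^{(l)}-\tau)_+}{2\tau},\qquad\beta(x)=\sum_{l\le m}\big(1-|x^{(l)}|/\tau\big)_+ .
$$
We have $\|\tilde\chi-\chi\|_1\le\beta$ everywhere, and $\beta=0$ on the sample.

The $1$-Lipschitz function $\psi(t)=(1-|t|)_+$ is a combination of three ReLUs. A second hidden layer with $3k+1$ units therefore suffices to compute
$$
g(x)=\sum_G\psi\big(a_G(\tilde\chi(x))\big)-k\Gamma\beta(x)-\tfrac12\ \le\ \sum_G\psi\big(a_G(\chi(x))\big)-\tfrac12 .
$$
Equality holds on the sample, so $\operatorname{sgn}\circ g$ interpolates. Also $g(x)<0$ whenever $\chi(x)\notin Q$, so (15) holds for $\operatorname{sgn}\circ g$.

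Finally, multiply all weights by a small $\lambda>0$, and multiply the biases of the three successive layers by $\lambda$, $\lambda^2$ and $\lambda^3$. This multiplies $g$ by $\lambda^3$ and puts all parameters in $[-1,1]$. ∎

### G.2 Proof of Corollary 13

Taking $K_0$ large forces $n$, $d$ and $dS^2$ to be large. In particular, both labels occur at least $n/3$ times with probability at least $0.9$.

**Upper bound on $p_1$.** Apply Lemma 14 with $t=n$, taking $T$ to be the set of positive indices. Since $\theta^2\ge16\log n$, the resulting classifier interpolates with probability at least $1-n^{-3}$. It is a Heaviside network with one hidden layer of width at most $1+200n\theta^2/d\le KnS^2$.

**Lower bound on $p_1$.** Let $k$ be the width. The claim is immediate if $k>n$. Otherwise, apply Theorem 10 with $V=k+1$, $\kappa=\sqrt d$ and $c\le2$. With positive probability, its conclusion holds, the labels are balanced as above, and a stable interpolant exists. This interpolant has $N(A_f)\ge n/3$, so
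$$
\frac n3\le K\Big(k+\frac{k\log n}{S^2}+\frac{n\log n}{dS^2}\Big).
$$
The last term contributes at most $Kn/K_0^2\le n/6$. Hence $k\ge nS^2/(K\log n)$, and the network has at least $kd$ parameters.

**Upper bound on $p_2$.** Apply Theorem 11 with $m=\lceil100dS^2\rceil$.

**Lower bound on $p_2$.** By the Sauer–Shelah lemma, a threshold unit with $q$ parameters produces at most $(n+1)^q$ patterns on $n$ fixed inputs. Multiplying over the units, an architecture with $p$ parameters realizes at most $(n+1)^p$ labelings. Success with probability $1/2$ requires $(n+1)^p\ge2^{n-1}$, so $p\ge n/(K\log n)$.

Now let $m$ be the width of the first layer. Since $n\ge d$, the norm bound for matrices with independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1) gives
$$
\Big\|\sum_ix_ix_i^\top\Big\|_{\mathrm{op}}\le Kn/d
$$
with probability at least $0.9$. Fix a sample on which this holds, the labels are balanced, and an interpolant $f$ with $S(f)\ge S$ exists.

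Let $P$ be the orthogonal projection onto the span of the first-layer weight vectors of $f$. Then $\sum_i\|Px_i\|^2\le Kmn/d$. Each label is therefore carried by some $x_i$ with $\|Px_i\|^2\le3Km/d$.

Given $x$, choose such an $x_i$ with label $-f(x)$. The point $x-Px+Px_i$ receives the label of $x_i$, so
$$
h_f(x)\le\|Px\|+\sqrt{3Km/d}.
$$
Since $\mathbb E\|Px\|\le\sqrt{m/d}$, we obtain $S\le K\sqrt{m/d}$. Hence $p\ge md\ge d^2S^2/K$. Combining the two lower bounds on $p$ completes the proof. ∎

## H Mixtures and Multi-Class Classification (Remark 8)

**Mixtures.** Let $\mu=\sum_{j\le r}\alpha_j\mu_j$, where each $\mu_j$ is $c$-isoperimetric. Suppose that $\mathbb E_{\mu_j}h_f\ge S$ for all $j$ and all $f\in\mathcal F$. Let $j(i)$ be the component that generates $x_i$, and let $y_{f,j}$ be the majority label of $f$ under $\mu_j$. Write
$$
\sigma_if(x_i)=\sigma_iy_{f,j(i)}-2\xi_{f,i},\qquad\xi_{f,i}=\sigma_iy_{f,j(i)}\mathbf 1\{f(x_i)\ne y_{f,j(i)}\}.
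$$
The first terms contribute at most
$$
\frac1n\sum_j\mathbb E\Big|\sum_{i:\,j(i)=j}\sigma_i\Big|\le\frac1n\sum_j\sqrt{n\alpha_j}\le\sqrt{r/n}
$$
to the Rademacher complexity.

For fixed $f$, the $\xi_{f,i}$ are i.i.d. symmetric variables in $\{-1,0,1\}$. By Lemma 3 applied to each component, they are nonzero with probability at most $225e^{-dS^2/(2c)}$. The calculation in Appendix B thus applies to $Z_f=\sum_i\xi_{f,i}$. ∎

**Multiple classes.** Keep the definition of $h_f$, and put $s=S(f)\sqrt{d/c}$. Merging labels can only increase the margin.

Suppose first that no label has mass at least $1/2$ under $f$. Adding labels one at a time until their mass reaches $1/4$ splits them into two groups, each of mass at least $1/4$. Lemma 3 for the merged classifier gives $s^2\le2\log900<18$. The right side of (4) then exceeds one.

Otherwise, let $y_f$ be a label of mass at least $1/2$ and merge all the others. Lemma 3 gives $\mu(f\ne y_f)\le225e^{-s^2/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of the labels is uniformly within $\eta$ of the true one, except with probability $2e^{-2n\eta^2}=\delta/2$. Every constant classifier then has $|R-\hat R|\le2\eta$. The rest of Appendix C applies unchanged. ∎
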